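# The Trust Region Improvement Bound from One Telescoping Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the policy improvement bound behind trust region policy optimization (TRPO), with the original hypotheses and the original constant. It rests on one observation: the surrogate objective is the exact return of the new policy for a slightly altered reward. The alteration takes one line to compute and is quadratic in the distance between the policies. The proof needs no coupling, no matrix inverses, and no preliminary estimate of how the state distribution or the value function changes with the policy. An example shows that the constant cannot be lowered.

## 1 Introduction

Proofs of the policy improvement bound of Schulman et al. (2015) have followed three routes: (1) coupling the trajectories of the old and new policies, an idea that goes back to Kakade & Langford (2002); (2) perturbing the matrix inverse that defines the state visitation frequencies (Schulman et al., 2015; Achiam, 2016; Achiam et al., 2017); and (3) comparing the $Q$-functions of the two policies (Tomczak et al., 2019).

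Each route has two stages. The first expresses the change in return through a quantity that depends on the long-run behavior of the new policy. The second compares that quantity with its counterpart under the old policy.

In this article we show that one stage is enough. The usual first stage telescopes the old value function along trajectories of the new policy, which produces terms of first order in the policy change. We instead telescope the surrogate objective itself, viewed as a function of the initial state. The terms are then already of second order, and adding them up proves the theorem.

## 2 Preliminaries

We work with a Markov decision process (MDP) that has finitely many states and actions, transition probabilities $P(s'|s,a)$, reward $r(s)$, initial distribution $\rho_0$, and discount $\gamma\in(0,1)$. For a stochastic policy $\pi$ and a function $f$ on states, write $\|f\|=\max_s|f(s)|$ and

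$$
(P_\pi f)(s)=\sum_a\pi(a|s)\sum_{s'}P(s'|s,a)f(s').
$$

This is an average of values of $f$, so $\|P_\pi f\|\le\|f\|$, and all series below converge absolutely. The value function, the return, and the advantage function are

$$
V_\pi=\sum_{t\ge0}\gamma^tP_\pi^t\,r,\qquad \eta(\pi)=\mathbb E_{s\sim\rho_0}[V_\pi(s)],
$$

$$
A_\pi(s,a)=r(s)+\gamma\sum_{s'}P(s'|s,a)V_\pi(s')-V_\pi(s).
$$

Since $V_\pi=r+\gamma P_\pi V_\pi$, the advantage has mean zero under $a\sim\pi(\cdot|s)$. Its mean under a second policy $\tilde\pi$ is denoted $\bar A(s)=\sum_a\tilde\pi(a|s)A_\pi(s,a)$, that is,

$$
\bar A=r+\gamma P_{\tilde\pi}V_\pi-V_\pi. \tag{1}
$$

The surrogate objective of TRPO is defined by

$$
L_\pi(\tilde\pi)=\eta(\pi)+\sum_s\rho_\pi(s)\bar A(s),\qquad \text{where }\ \rho_\pi(s)=\sum_{t\ge0}\gamma^t\Pr(s_t=s\mid s_0\sim\rho_0,\ \pi). \tag{2}
$$

## 3 Monotonic Improvement Guarantee from a Single Residual

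The following is Theorem 1 of Schulman et al. (2015), stated with the matching upper bound. The policies are arbitrary, and $\alpha$ is their largest total variation divergence over states.

**Theorem 1.** *Let $\alpha=\max_s\frac12\sum_a|\tilde\pi(a|s)-\pi(a|s)|$ and $\epsilon=\max_{s,a}|A_\pi(s,a)|$. Then*

$$
\bigl|\eta(\tilde\pi)-L_\pi(\tilde\pi)\bigr|\le\frac{4\epsilon\gamma}{(1-\gamma)^2}\,\alpha^2 .
$$

The idea is to insert the surrogate into the Bellman equation of $\tilde\pi$ and see by how much that equation fails.

*Proof.* Let $W=\sum_{t\ge0}\gamma^tP_\pi^t\bar A$ and $U=V_\pi+W$, so that definition (2) reads $L_\pi(\tilde\pi)=\mathbb E_{s\sim\rho_0}[U(s)]$. By Equation (1) and $W=\bar A+\gamma P_\pi W$, the Bellman residual of $U$ is

$$
b:=r+\gamma P_{\tilde\pi}U-U=\bar A+\gamma P_{\tilde\pi}W-W=\gamma(P_{\tilde\pi}-P_\pi)W. \tag{3}
$$

By the triangle inequality, $\bigl|\sum_a(\tilde\pi(a|s)-\pi(a|s))\,g(a)\bigr|\le2\alpha\max_a|g(a)|$ for every $s$ and $g$. Taking $g(a)=\sum_{s'}P(s'|s,a)W(s')$ gives $\|b\|\le2\alpha\gamma\|W\|$. Taking $g(a)=A_\pi(s,a)$, which has mean zero under $\pi$, gives $\|\bar A\|\le2\alpha\epsilon$.

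When the definition of $b$ is summed along $\tilde\pi$, the terms in $U$ telescope:

$$
\sum_{t\ge0}\gamma^tP_{\tilde\pi}^t\,b=V_{\tilde\pi}-U. \tag{4}
$$

The right-hand side has mean $\eta(\tilde\pi)-L_\pi(\tilde\pi)$ under $\rho_0$. Therefore

$$
\bigl|\eta(\tilde\pi)-L_\pi(\tilde\pi)\bigr|
\le\frac{\|b\|}{1-\gamma}
\le\frac{2\alpha\gamma\|W\|}{1-\gamma}
\le\frac{2\alpha\gamma\|\bar A\|}{(1-\gamma)^2}
\le\frac{4\epsilon\gamma\alpha^2}{(1-\gamma)^2}.\qquad\blacksquare \tag{5}
$$

Equation (4) says that $U$ is the value function of $\tilde\pi$ for the reward $r-b$. This is the sense in which the surrogate is an exact return.

Monotonic improvement now follows as in Schulman et al. (2015). Pinsker's inequality, $D_{\rm TV}^2\le\frac12D_{\rm KL}$, shows that $\alpha^2$ is at most $D_{\rm KL}^{\max}(\pi,\tilde\pi)=\max_sD_{\rm KL}(\pi(\cdot|s)\,\|\,\tilde\pi(\cdot|s))$. Hence

$$
\eta(\tilde\pi)\ge L_\pi(\tilde\pi)-\frac{4\epsilon\gamma}{(1-\gamma)^2}\,D_{\rm KL}^{\max}(\pi,\tilde\pi).
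$$

The right-hand side equals $\eta(\pi)$ at $\tilde\pi=\pi$, so a policy that maximizes it has return at least $\eta(\pi)$.

The same proof gives three further statements.

- **Error relative to the predicted gain.** The number $W(s)$ is the gain that the surrogate predicts from the initial state $s$. By Equation (5), the error of the surrogate is at most $2\alpha\gamma/(1-\gamma)$ times the largest absolute predicted gain.
- **Mixture policies.** If $\tilde\pi=(1-\beta)\pi+\beta\pi'$, then $\alpha\le\beta$ and $\|\bar A\|=\beta\epsilon'$, where $\epsilon'=\max_s|\mathbb E_{a\sim\pi'}[A_\pi(s,a)]|$. Equation (5) then bounds the error by $2\epsilon'\gamma\beta^2/(1-\gamma)^2$. This is the bound of Kakade & Langford (2002) in the form quoted by Schulman et al.
- **General MDPs.** For measurable state and action spaces with bounded rewards, replace sums over states and actions by integrals, and maxima by suprema. If rewards depend on the action, read $r(s)$ as $\sum_a\tilde\pi(a|s)r(s,a)$ in Equations (1) and (3).

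## 4 Sharpness of the Constant

Theorem 1 is sometimes quoted with 2 in place of 4 (see, e.g., Qi et al., 2026, Theorem 2.1). We therefore record that the elementary estimates in Equation (5) lose nothing in the constant.

**Proposition 2.** *For every $\gamma\in(0,1)$ and $\alpha\in(0,\frac12]$, there are an MDP and two policies with largest total variation divergence $\alpha$ such that $\epsilon>0$ and*

$$
\eta(\tilde\pi)=L_\pi(\tilde\pi)-\frac{4\epsilon\gamma\alpha^2}{(1-\gamma)\bigl(1-\gamma(1-\alpha)\bigr)}. \tag{6}
$$

The construction is in Appendix A. Letting $\alpha\to0$ shows that, for each fixed $\gamma$, no smaller number can replace 4.

## 5 Connections with Prior Work

The table lists what each route to Theorem 1 must establish. All of them also use the mean-zero property of the advantage, a one-step total variation estimate, and geometric series, so we leave these out.

| Route | First stage | Second stage | Other ingredients |
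|---|---|---|---|
| Schulman et al. (2015), Appendix A | Telescope $V_\pi$ | Compare the laws of $s_t$ under the two policies | Maximal coupling, extended to trajectories |
| Schulman et al. (2015), Appendix B | Derive the resolvent identity | Substitute it into itself | Matching the linear term with $L_\pi$; $\ell_1$ operator norms |
| Achiam (2016); Achiam et al. (2017) | Write the change in return using $\rho_{\tilde\pi}$ | Bound $\rho_{\tilde\pi}-\rho_\pi$ | Resolvent identity; $\ell_1$ operator norms |
| Tomczak et al. (2019) | Write the error using $Q_{\tilde\pi}-Q_\pi$ | Bound $Q_{\tilde\pi}-Q_\pi$ | None |
| This article | Telescope $U$ | None | Equation (3) |

The most economical earlier route that we know is through Lemma 5 of Tomczak et al. (2019), which they use to unify previous improvement bounds. With $Q_\pi=A_\pi+V_\pi$, it states that

$$
\eta(\tilde\pi)-L_\pi(\tilde\pi)=\sum_s\rho_\pi(s)\sum_a\bigl(\tilde\pi(a|s)-\pi(a|s)\bigr)\bigl(Q_{\tilde\pi}(s,a)-Q_\pi(s,a)\bigr).
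$$

Proving this identity takes one infinite-horizon comparison of the two policies, and showing that $Q_{\tilde\pi}-Q_\pi$ is of order $\alpha$ takes another. In our proof the place of that unknown difference is taken by $W$, which is small by its definition as a discounted sum of $\bar A$.

The individual tools we use are standard. Telescoping an arbitrary function of the state underlies potential-based reward shaping (Ng et al., 1999), and bounding a value error by a Bellman residual is classical (see Williams & Baird, 1993). Achiam (2016) states the telescoping identity for an arbitrary function and discusses the choices $V_\pi$ and $V_{\tilde\pi}$, but still passes through a bound on $\rho_{\tilde\pi}-\rho_\pi$. Adding a corrector to a test function so that the leading error cancels is familiar from the perturbed test function method (Evans, 1989). The surrogate is also known to be the first-order term of a Taylor expansion in the policy, which Tang et al. (2020) develop to all orders.

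Nor do we claim a new formula for the error. Written with matrix inverses and averaged over $\rho_0$, the left-hand side of Equation (4) is the second-order term in the perturbation proof of Schulman et al. Our contribution is to choose $U$ as the function to telescope, which reaches that term without deriving an expansion or identifying its linear part. To our knowledge the bound has not been proved this way before.

The two-stage arguments have by-products beyond Theorem 1 that we do not pursue. The coupling proof passes through the slightly smaller penalty appearing in Equation (6), which Proposition 2 shows to be attained. Achiam et al. (2017) obtain a divergence averaged over the old policy's states, extending work of Pirotta et al. (2013), and Dai & Gluzman (2021) obtain a bound that stays meaningful as $\gamma\to1$ in unichain MDPs.

## 6 Discussion

We proved the TRPO improvement bound by checking that the surrogate nearly solves the Bellman equation of the new policy. The proof also accounts for each factor of the penalty. Averaging the advantage under the new policy gives $2\alpha\epsilon$, and summing along the old policy contributes $1/(1-\gamma)$. Changing the action one step earlier contributes $2\alpha\gamma$, and summing along the new policy contributes the last $1/(1-\gamma)$.

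Equation (4) holds for any bounded function $U$ and its residual. Other surrogate objectives can therefore be tested in the same way, provided they can be written as the mean of a function of the initial state.

## Appendix A: Proof of Sharpness

This appendix proves Proposition 2 and is not needed for Theorem 1. Informally, the MDP has two closed regions. The new policy is better than the old one in the first region and worse in the second. The old policy enters only the first region, so the surrogate sees only gains, while the new policy enters only the second.

*Proof.* The actions are $-1,0,1$. The states are the initial state $o$, with reward $0$, and the pairs $(\sigma,x)\in\{-1,1\}\times\{-1,0,1\}$, with reward $x$. Transitions and policies are as follows.

- At $o$, action $0$ stays at $o$, and action $a=\pm1$ leads to $(a,0)$. Both policies play $0$ with probability $1-\alpha$. Otherwise $\pi$ plays $1$ and $\tilde\pi$ plays $-1$.
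- At $(\sigma,x)$, action $a$ leads to $(\sigma,a)$. Each action $a=\pm1$ has probability $\frac12$ under $\pi$ and probability $\frac12+\alpha\sigma a$ under $\tilde\pi$.

The total variation divergence is $\alpha$ at every state. Under $\pi$ all future rewards have mean zero, so $V_\pi(o)=0$ and $V_\pi(\sigma,x)=x$. Thus $A_\pi(o,a)=0$ and $A_\pi((\sigma,x),a)=\gamma a$, which gives $\epsilon=\gamma$. Since $\sigma$ never changes,

$$
\bar A(\sigma,x)=2\alpha\epsilon\sigma,\qquad W(\sigma,x)=\frac{2\alpha\epsilon\sigma}{1-\gamma}.
$$

By Equation (3), the residual $b$ vanishes away from $o$, and

$$
b(o)=\gamma\alpha\bigl(W(-1,0)-W(1,0)\bigr)=-\frac{4\epsilon\gamma\alpha^2}{1-\gamma}.
$$

Under $\tilde\pi$ the process is at $o$ at time $t$ with probability $(1-\alpha)^t$. Equation (4) therefore gives

$$
\eta(\tilde\pi)-L_\pi(\tilde\pi)=\frac{b(o)}{1-\gamma(1-\alpha)},
$$

which is Equation (6). $\blacksquare$
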